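# Uniform universal approximation on ℝⁿ takes exactly two hidden layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** There is a continuous activation function for which neural networks with two hidden layers of $4n(4n+1)$ nodes approximate every uniformly continuous function on $\mathbb R^n$, uniformly on all of $\mathbb R^n$ and to any accuracy. This answers, in a much stronger form, a question of van Nuland on globally superexpressive activations. More generally, we determine exactly which families of functions can be uniformly approximated using one continuous activation function: those with a common bound on growth and on speed of oscillation. The same fixed architecture suffices for each such family. The depth is optimal in every dimension: there are two bounded Lipschitz functions on $\mathbb R$ such that, for any measurable activation function, one-layer networks do no better than the zero function on at least one of them. At any depth, universality fails for bounded continuous activation functions when $n\ge2$, and for activation functions with polynomially bounded derivative. It holds, with fixed size, for the convex function $t^2+\cosh t+\cos t+\arctan t$.

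## 1. Introduction

On a compact set, one hidden layer and any continuous nonpolynomial activation function suffice to approximate every continuous function [3, 15]. On $\mathbb R^n$, the known theorems either use an integral or weighted norm [17, 23] or restrict the target at infinity. In the supremum norm, the functions vanishing at infinity can be approximated [10, 18]. Van Nuland [18] found all approximable functions when the activation function has finite limits at $\pm\infty$. These functions have a rigid shape far from the origin, and even $\sin x$ is not among them.

Any single function of one variable can be built into the activation function. The basic question is whether *one* activation function can serve for *all* targets, say all bounded uniformly continuous ones. This space is not separable. A function with independently chosen signs at the points of $\mathbb Z^n$ carries infinitely many bits, and a uniform approximant must get every one of them right.

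A related question is posed in [18, Section 7]. Is there a *globally superexpressive* activation function, for which networks of a size depending only on $n$ approximate all functions vanishing at infinity?

We answer both questions affirmatively with the same networks, and find the least depth at which the first has a positive answer.

### 1.1. The case of two hidden layers

We prove that a family of continuous functions can be uniformly approximated with one continuous activation function if and only if its members obey a common bound on growth and oscillation. That bound may be arbitrarily generous. Whenever networks of unrestricted size achieve this, so does a fixed architecture with two hidden layers, for a suitable activation function.

On compact sets, fixed-size approximation goes back to Maiorov and Pinkus [16]; see also [5, 8, 20, 24]. Their method stores a countable dense set of univariate functions in the activation function and applies Kolmogorov's superposition theorem [12]. Noncompact superposition theorems exist [4, 13], but their outer functions depend on the target and range over a nonseparable space, so they cannot be stored in this way.

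We use the stored list of [16], and let the network read a different entry in each of infinitely many slabs. One real weight encodes an infinite sequence of addresses. Between two slabs, the input of a node must travel from one address to the next, passing through unrelated entries. We pair the nodes so that they cancel exactly during this passage.

Encoding a sequence in one real number is classical, and is used for networks on a cube in [19]. On the whole line, the closest precedents are the universal formulae of Boshernitzan [2] and a theorem of Laczkovich and Ruzsa [14]. The latter states that elementary expressions of bounded depth uniformly approximate differentiable functions whose derivative is bounded by an iterated exponential. Our explicit example in Section 7 is a multivariate network version of that idea.

### 1.2. The case of one hidden layer

With one hidden layer, no activation function is universal, even on $\mathbb R$ and with unlimited width. The reason is that the affine group of the line is amenable. This forces a linear relation between the affine reparametrisations of any two one-layer networks, and two random functions are far from satisfying any such relation.

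We also prove that depth does not help if the activation function is bounded (for $n\ge2$) or has polynomially bounded derivative. The activation function in our two-layer theorem is artificial and merely continuous, and the weights need infinite precision. The negative results show that the activation functions in common use cannot replace it.

## 2. Notation and summary of main results

We write $\mathbb N=\{1,2,\ldots\}$, and $\|x\|$ for the Euclidean norm. The continuous, bounded continuous, and uniformly continuous real functions on $\mathbb R^n$ form the spaces $C(\mathbb R^n)$, $C_{\rm b}(\mathbb R^n)$, and $UC(\mathbb R^n)$. Functions in $UC(\mathbb R^n)$ may be unbounded. A bar over a set of functions denotes closure under uniform convergence on $\mathbb R^n$.

Following [18], for $\varphi:\mathbb R\to\mathbb R$ we put
$$\mathcal N^1_\varphi(\mathbb R^n):=\operatorname{span}\{x\mapsto\varphi(a\cdot x+b)\mid a\in\mathbb R^n,\ b\in\mathbb R\},$$
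$$\mathcal N^l_\varphi(\mathbb R^n):=\operatorname{span}\{\varphi\circ(f+b)\mid f\in\mathcal N^{l-1}_\varphi(\mathbb R^n),\ b\in\mathbb R\},$$
and $\mathcal N^\infty_\varphi(\mathbb R^n):=\bigcup_l\mathcal N^l_\varphi(\mathbb R^n)$. The networks with $l$ hidden layers of at most $w$ nodes each form the subset $\mathcal N^{l,w}_\varphi(\mathbb R^n)$.

A *gauge* is a nondecreasing unbounded function $H:[0,\infty)\to[1,\infty)$. Let $\mathcal U_H(\mathbb R^n)$ consist of the $f\in C(\mathbb R^n)$ for which
$$\frac{f(x)}{H(\|x\|)}\to0\qquad\text{and}\qquad\sup_{\|h\|\le1/H(\|x\|)}|f(x+h)-f(x)|\to0\qquad(\|x\|\to\infty).$$
This vector space is closed under uniform limits. Our main result is the following.

**Theorem 2.1.**

1. *For every gauge $H$ there is a $\varphi\in C(\mathbb R)$ such that, for all $n\in\mathbb N$,*
$$\mathcal U_H(\mathbb R^n)\subseteq\overline{\mathcal N^{2,\,4n(4n+1)}_\varphi(\mathbb R^n)}.$$
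2. *For every $\varphi\in C(\mathbb R)$ there is a gauge $H$ such that, for all $n\in\mathbb N$,*
$$\overline{\mathcal N^\infty_\varphi(\mathbb R^n)}\subseteq\mathcal U_H(\mathbb R^n).$$

Thus a family of functions is approximable with one continuous activation function exactly when it lies in some $\mathcal U_H(\mathbb R^n)$.

**Corollary 2.2.** *There is a $\varphi\in C(\mathbb R)$ with*
$$UC(\mathbb R^n)\subseteq\overline{\mathcal N^{2,\,4n(4n+1)}_\varphi(\mathbb R^n)}\qquad(n\in\mathbb N).$$
*In particular, globally superexpressive activation functions exist. No $\varphi\in C(\mathbb R)$ satisfies $C_{\rm b}(\mathbb R^n)\subseteq\overline{\mathcal N^\infty_\varphi(\mathbb R^n)}$.*

*Proof.* Uniformly continuous functions grow at most linearly, so they lie in $\mathcal U_H(\mathbb R^n)$ for $H(r)=1+r^2$. For the last claim, let $H$ be any gauge and $e$ a unit vector. There is a bounded continuous function equal to $0$ at $me$ and to $1$ at $(m+\frac1{2H(m)})e$ for all $m\in\mathbb N$. It is not in $\mathcal U_H(\mathbb R^n)$. ∎

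The second main result shows that two hidden layers are necessary.

**Theorem 2.3.** *There are Lipschitz functions $f_1,f_2:\mathbb R\to[-1,1]$ such that, for every measurable $\varphi:\mathbb R\to\mathbb R$ and all $g_1,g_2\in\mathcal N^1_\varphi(\mathbb R)$,*
$$\max\big(\|f_1-g_1\|_\infty,\ \|f_2-g_2\|_\infty\big)\ge1.$$

Restricting networks to a coordinate axis gives the same conclusion for $x\mapsto f_i(x_1)$ on $\mathbb R^n$. This remark also applies to part 2 of the next theorem.

**Theorem 2.4.** *Let $\varphi\in C(\mathbb R)$.*

1. *If $\varphi$ is bounded and $n\ge2$, then $x\mapsto\cos\|x\|$ has uniform distance $1$ from $\mathcal N^\infty_\varphi(\mathbb R^n)$.*
2. *Suppose that $|\varphi(s)-\varphi(t)|\le C(1+|s|+|t|)^C|s-t|$ for some $C>0$ and all $s,t$. Then some Lipschitz function $\mathbb R\to[-1,1]$ has uniform distance $1$ from $\mathcal N^\infty_\varphi(\mathbb R)$.*

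With more layers, the activation function in Corollary 2.2 can be made explicit.

**Theorem 2.5.** *For the convex, real-analytic function $\varphi(t)=t^2+\cosh t+\cos t+\arctan t$ there is an absolute constant $C$ such that*
$$UC(\mathbb R^n)\subseteq\overline{\mathcal N^{13,\,Cn^2}_\varphi(\mathbb R^n)}\qquad(n\in\mathbb N).$$

## 3. Superpositions with one inner function

We first need a superposition theorem whose inner functions are translates of one odd function, all vanishing on the same periodic set. The use of translates goes back to Sprecher [21], and the category argument is that of Hedberg [9] and Kahane [11].

Put
$$\Omega:=\{t\in\mathbb R\mid\operatorname{dist}(t,\mathbb Z)>\tfrac15\},$$
and let $Y:=\Omega\cup\{\infty\}$ be its one-point compactification, with a fixed compatible metric. Integer translations are homeomorphisms of $Y$ fixing $\infty$. The map $\pi:\mathbb R\to Y$ that fixes $\Omega$ and sends its complement to $\infty$ is continuous.

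Let $\mathcal B$ be the Banach space of odd continuous functions on $Y$ vanishing at $\infty$. Through $\pi$, these are also continuous functions on $\mathbb R$ that vanish outside $\Omega$. The numbers $\lambda_j:=e^{-j}$ ($j\in\mathbb N$) are linearly independent over $\mathbb Q$, and their sum is less than $1$. For $\psi\in\mathcal B$ and $d\in\mathbb N$, define
$$v_q(y):=\sum_{j=1}^d\lambda_j\psi(y_j+q)\qquad(y\in Y^d,\ q=0,\ldots,2d).$$

**Proposition 3.1.** *There is a $\psi\in\mathcal B$ with $\|\psi\|_\infty\le\frac1{12}$ such that, for every $d$, the functions $\sum_{q=0}^{2d}F_q\circ v_q$ with $F_q\in C(\mathbb R)$ are dense in $C(Y^d)$.*

*Proof.* Fix $d$ and $U\in C(Y^d)$ of norm $1$. Let $\mathcal O_U$ be the set of $\psi\in\mathcal B$ for which some $F_0,\ldots,F_{2d}\in C(\mathbb R)$ satisfy
$$\Big\|U-\sum_qF_q\circ v_q\Big\|_\infty<1-\frac1{4d+2}.\tag{1}$$
This set is open. To show that it is dense, fix $\psi_0\in\mathcal B$ and $\delta>0$.

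Choose a symmetric finite union $K\subseteq\Omega$ of compact intervals so large that $|\psi_0|<\delta$ outside $K$ and the sets $(Y\setminus K)-q$, $0\le q\le2d$, have diameter less than $\delta$. Subdivide $K$ symmetrically into intervals $C$ such that $\psi_0$ varies by less than $\delta$ on $C$ and the sets $C-q$ have diameter less than $\delta$. After a small symmetric perturbation, no two distinct endpoints differ by an integer.

Surround each endpoint by a short open interval, and call their symmetric union $\Lambda\subseteq\Omega$. If the intervals are short enough, the integer translates of $\Lambda$ are pairwise disjoint. We call the sets $C\setminus\Lambda$, together with $Y\setminus(K\cup\Lambda)$, *cells*.

Define an odd function $\psi$ as follows. It is zero on the cell containing $\infty$. On the other cells it takes distinct nonzero rational values, each within $\delta$ of a value of $\psi_0$ on that cell. On $\Lambda$ it interpolates linearly. Then $\psi\in\mathcal B$, and $\|\psi-\psi_0\|_\infty\le3\delta$ if the intervals of $\Lambda$ are short enough.

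A *$q$-box* is a product $\prod_j(C_j-q)$ of translated cells. The function $v_q$ is constant on each $q$-box. By rational independence of the $\lambda_j$, it takes distinct values on distinct $q$-boxes. We can therefore choose $F_q$ with $|F_q|\le1/(2d+1)$ such that, on each $q$-box, $(2d+1)F_q\circ v_q$ equals the value of $U$ at some point of that box.

Let $y\in Y^d$. For each $j$, at most one $q$ has $y_j+q\in\Lambda$. Hence $y$ lies in a $q$-box for $m\ge d+1$ values of $q$. If $\omega$ is the modulus of continuity of $U$ in the maximum metric, then
$$\Big|U(y)-\sum_qF_q(v_q(y))\Big|\le2\,\frac{2d+1-m}{2d+1}+\omega(\delta)\le1-\frac1{2d+1}+\omega(\delta).$$
For small $\delta$ this gives (1), so $\mathcal O_U$ is dense.

By Baire's theorem, one $\psi$ belongs to $\mathcal O_U$ for all $d$ and all $U$ in a countable dense subset of the unit sphere of $C(Y^d)$. For this $\psi$, every unit vector has distance at most $1-1/(4d+2)$ from the linear space of superpositions. By Riesz's lemma that space is dense. Rescaling $\psi$ does not change the space. ∎

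We fix this $\psi$, and an enumeration $p_1,p_2,\ldots$ of the univariate polynomials with rational coefficients. Given $n$, put $d:=2n$ and
$$y_i(x):=x_i,\qquad y_{n+i}(x):=x_i+\tfrac12\qquad(i=1,\ldots,n).$$
For each $i$, at least one of these two numbers lies in $\Omega$. For $x\in\mathbb R^n$, we write
$$v_q(x):=\sum_{j=1}^d\lambda_j\psi(y_j(x)+q),\qquad v_{q,j}(x):=v_q(x)-\lambda_j\psi(y_j(x)+q).$$
Both functions are bounded by $\frac1{12}$, and
$$v_q(x)=v_{q,j}(x)\quad\text{for all }q\qquad\text{whenever }y_j(x)\notin\Omega.\tag{2}$$
We say that indices $s_0,\ldots,s_{2d}\in\mathbb N$ *$j$-represent* a function $u$ *within $\epsilon$* if
$$\Big\|u-\sum_{q=0}^{2d}\big(p_{s_q}\circ v_q-p_{s_q}\circ v_{q,j}\big)\Big\|_\infty\le\epsilon.$$

**Lemma 3.2.** *Let $u\in C(\mathbb R^n)$ have compact support contained in $\{x\mid y_j(x)\in\Omega\}$. For every $\epsilon>0$, some indices $j$-represent $u$ within $\epsilon$.*

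*Proof.* Define $\iota:\mathbb R^n\to Y^d$ by $\iota(x):=(\pi(y_1(x)),\ldots,\pi(y_d(x)))$. This map is continuous. For each $i$, one of $y_i(x),y_{n+i}(x)$ lies in the open subset $\Omega$ of $Y$. Therefore $\iota(x^m)\to\iota(x)$ implies $x^m\to x$, so $\iota$ is a homeomorphism onto its image.

Consider the closed sets
$$S:=\iota(\operatorname{supp}u),\qquad S':=\overline{\iota(\{u=0\})}\cup\{y\in Y^d\mid y_j=\infty\}.$$
The set $S$ misses $\{y_j=\infty\}$, and so the preceding paragraph shows that $u\circ\iota^{-1}$ vanishes on $S\cap S'$. By Tietze's theorem there is a $U\in C(Y^d)$ equal to $u\circ\iota^{-1}$ on $S$ and to $0$ on $S'$. In particular, $U\circ\iota=u$.

Proposition 3.1 and the Weierstrass theorem give indices with $\|U-\sum_qp_{s_q}\circ v_q\|_\infty\le\epsilon/2$ on $Y^d$. Evaluate this at $\iota(x)$, and at the point obtained from $\iota(x)$ by replacing its $j$-th coordinate by $\infty$. Subtracting proves the lemma. ∎

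## 4. Approximation by two hidden layers of fixed width

We cut the target into compactly supported pieces. Write $\Omega$ as the disjoint union of the sets
$$\Omega_k:=\{t\mid k-\tfrac45<|t|<k-\tfrac15\}\qquad(k\in\mathbb N),$$
and put
$$V_{j,k}:=\{x\in(-k-1,k+1)^n\mid y_j(x)\in\Omega_k\}\qquad(1\le j\le d,\ k\in\mathbb N).$$
These open sets cover $\mathbb R^n$: given $x$, choose $i$ with $|x_i|$ maximal and $j\in\{i,n+i\}$ with $y_j(x)\in\Omega$. On $V_{j,k}$ we have $k-2\le\|x\|\le\sqrt n(k+1)$, so the cover is locally finite. For each $n$, fix a continuous partition of unity $(\chi_{j,k})$ with $\operatorname{supp}\chi_{j,k}\subseteq V_{j,k}$.

**Lemma 4.1.** *For every gauge $H$ there are natural numbers $m_1<m_2<\cdots$ with the following property. Let $n\in\mathbb N$, $f\in\mathcal U_H(\mathbb R^n)$ and $\epsilon>0$. Then, for all sufficiently large $k$ and all $j$, the function $\chi_{j,k}f$ is $j$-represented within $\epsilon$ by indices at most $m_k$.*

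*Proof.* For given $n,k$, put $b:=H(\sqrt n(k+1)+1)$. Let $\mathcal C_{n,j,k}$ consist of the functions $\chi_{j,k}h$, where $h$ is bounded by $b$ and $nb^2$-Lipschitz on $[-k-1,k+1]^n$. This set is compact by the Arzelà–Ascoli theorem. Applying Lemma 3.2 to finite nets, choose $m_k$ increasing and so large that, for all $n\le k$ and all $j$, every member of $\mathcal C_{n,j,k}$ is $j$-represented within $1/k$ by indices at most $m_k$.

Let $f\in\mathcal U_H(\mathbb R^n)$. For large $k$, we have $|f|\le b$ on the ball of radius $\sqrt n(k+1)+1$. Let $h(x)$ be the average of $f$ over the ball of radius $1/b$ around $x$. On $[-k-1,k+1]^n$, this function is bounded by $b$ and is $nb^2$-Lipschitz. Moreover, for $x\in V_{j,k}$,
$$|h(x)-f(x)|\le\sup_{\|z\|\le1/H(\|x\|)}|f(x+z)-f(x)|.$$
Hence the distance from $\chi_{j,k}f$ to $\mathcal C_{n,j,k}$ tends to zero as $k\to\infty$. ∎

The next lemma stores an infinite sequence of indices in one weight.

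**Lemma 4.2.** *Let $m_k\in\mathbb N$ and $\delta_k\in(0,1)$ be given for $k\in\mathbb N$. There are natural numbers $a_1<a_2<\cdots$ and a map $\tau:\mathbb N\to\mathbb N$ with the following property. If $K\in\mathbb N$ and $(s_k)$ is a sequence in $\mathbb N$ with $s_k\le m_k$ for $k>K$, then there are $\theta>0$ and $N_k\in\mathbb N$ such that*
$$\tau(N_k)=s_k,\qquad|\theta a_k-N_k|\le\delta_{\max(k,K)}\qquad(k\in\mathbb N).$$

*Proof.* Choose even numbers $a_k$ with $a_{k+1}\delta_k/a_k\ge2^{m_{k+1}+1}+1$.

For odd $N$, let $2^{\tau(N)}$ be the largest power of two dividing $N+1$. Thus $\tau(N)=s$ whenever $N\equiv2^s-1\pmod{2^{s+1}}$.

To define $\tau$ on the even numbers, enumerate all nonempty finite sequences $(s_1,\ldots,s_K)$ in $\mathbb N$. Assign to each in turn a natural number $M$ so large that $Ma_1,\ldots,Ma_K$ have not yet been used, and set $\tau(Ma_k):=s_k$ for $k\le K$. Put $\tau:=1$ at all remaining numbers.

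Now let $(s_k)$ and $K$ be given, and let $M$ be assigned to $(s_1,\ldots,s_K)$. Put $N_k:=Ma_k$ for $k\le K$, and $I_K:=[M,M+\delta_K/a_K]$. Every $\theta\in I_K$ satisfies the first $K$ inequalities.

Suppose $k\ge K$ and $I_k$ has length $\delta_k/a_k$. Then $a_{k+1}I_k$ has length at least $2^{s_{k+1}+1}+1$. It therefore contains an interval $[N_{k+1},N_{k+1}+1]$ with $\tau(N_{k+1})=s_{k+1}$. Set
$$I_{k+1}:=a_{k+1}^{-1}[N_{k+1},N_{k+1}+\delta_{k+1}]\subseteq I_k.$$
Any $\theta\in\bigcap_{k\ge K}I_k$ has the required property. ∎

*Proof of Theorem 2.1(1).* Take $(m_k)$ from Lemma 4.1. Choose $\delta_k\in(0,\frac1{12}]$ such that
$$|p_s(t)-p_s(t')|\le\frac1k\qquad\big(s\le m_k,\ \ t,t'\in[-\tfrac16,\tfrac16],\ \ |t-t'|\le\delta_k\big).\tag{3}$$
Take $(a_k)$ and $\tau$ from Lemma 4.2. The closures of the sets $\Omega_k$ and the intervals $\pm[N-\frac16,N+\frac16]$ are pairwise disjoint. Hence there is an even $\beta\in C(\mathbb R)$ with
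$$\beta=a_k\ \text{ on }\Omega_k,\qquad\beta(N+t)=p_{\tau(N)}(t)\quad(N\in\mathbb N,\ |t|\le\tfrac16).$$
Our activation function is
$$\varphi:=\beta+\psi.$$
It does not depend on $n$. Its even part is $\beta$ and its odd part is $\psi$. Since $\psi$ vanishes outside $\Omega$,
$$\varphi(N+t)=p_{\tau(N)}(t)\qquad(N\in\mathbb N,\ |t|\le\tfrac16).\tag{4}$$

For real weights $\theta_{j,q}$, define $g:=\sum_{j=1}^dg_j$, where
$$g_j(x):=\sum_{q=0}^{2d}\Big[\varphi\big(\theta_{j,q}\,\beta(y_j(x))+v_q(x)\big)-\varphi\big(\theta_{j,q}\,\beta(y_j(x))+v_{q,j}(x)\big)\Big].\tag{5}$$
The functions $\beta\circ y_j$, $v_q$ and $v_{q,j}$ are linear combinations of the $2d(2d+1)$ nodes $\varphi(\pm(y_j(x)+q))$. The second hidden layer also has $2d(2d+1)$ nodes. Thus $g\in\mathcal N^{2,\,4n(4n+1)}_\varphi(\mathbb R^n)$.

Let $f\in\mathcal U_H(\mathbb R^n)$ and $\epsilon>0$. By Lemmas 3.2 and 4.1, there are indices $(s_{j,q,k})_q$ that $j$-represent $\chi_{j,k}f$ within $\epsilon$, with $s_{j,q,k}\le m_k$ for all but finitely many $k$. Choose $K\ge(4d+2)/\epsilon$ so large that
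$$s_{j,q,k}\le m_{\max(k,K)}\qquad\text{for all }j,q,k.$$
For each pair $(j,q)$, let $\theta_{j,q}$ be the weight that Lemma 4.2 gives for the sequence $(s_{j,q,k})_k$.

Fix $x$ and $j$. There are two cases.

- If $y_j(x)\notin\Omega$, every bracket in (5) vanishes by (2). Also $\chi_{j,k}(x)=0$ for every $k$.
- If $y_j(x)\in\Omega_k$, then $\chi_{j,k'}(x)=0$ for $k'\ne k$. Moreover, $\theta_{j,q}\beta(y_j(x))$ lies within $\delta_{\max(k,K)}$ of an integer $N$ with $\tau(N)=s:=s_{j,q,k}$. By (3) and (4), the $q$-th bracket differs from $p_s(v_q(x))-p_s(v_{q,j}(x))$ by at most $2/K$. Therefore
$$|g_j(x)-\chi_{j,k}(x)f(x)|\le\epsilon+(4d+2)/K\le2\epsilon.$$

In both cases $|g_j(x)-\sum_k\chi_{j,k}(x)f(x)|\le2\epsilon$. Summing over $j$ gives $\|g-f\|_\infty\le4n\epsilon$. ∎

Only the numbers $\theta_{j,q}$ depend on $f$ and $\epsilon$. The first layer is fixed, and all output weights are $\pm1$.

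### 4.1. The converse inclusion

*Proof of Theorem 2.1(2).* Let $\mathcal K_m$ consist of the networks with at most $m$ inputs, $m$ hidden layers and $m$ nodes per layer, whose weights and biases lie in $[-m,m]$. A network is jointly continuous in its input and parameters. By compactness, there are increasing numbers $h_m\ge m$ such that
$$|g(x)|\le\frac{h_m}m,\qquad|g(x+z)-g(x)|\le\frac1m\qquad(g\in\mathcal K_m,\ \|x\|\le m,\ \|z\|\le1/h_m).$$
Put $H(r):=h_m$ for $m-1\le r<m$. Each network belongs to $\mathcal K_m$ for all large $m$, and hence to $\mathcal U_H(\mathbb R^n)$. This space is closed under uniform limits. ∎

The same proof applies to any countable collection of models that are jointly continuous in the input and in a parameter from a Euclidean space. Whatever such models can uniformly approximate, the architecture (5) can too, with a suitable activation function.

## 5. One-layer networks are never universal

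The first lemma uses the counting argument by which group rings of amenable groups are shown to have common multiples, due to Tamari [22].

**Lemma 5.1.** *For any $\varphi:\mathbb R\to\mathbb R$ and $g_1,g_2\in\mathcal N^1_\varphi(\mathbb R)$, there are distinct nonzero reals $a_1,\ldots,a_r$, a finite set $B\subseteq\mathbb R$, and real coefficients $c_{i,\nu,b}$, not all zero, such that*
$$\sum_{i=1}^2\sum_{\nu=1}^r\sum_{b\in B}c_{i,\nu,b}\,g_i\big(a_\nu(t+b)\big)=0\qquad(t\in\mathbb R).\tag{6}$$

*Proof.* Let $G$ be the group of affine bijections of $\mathbb R$. Choose a finite $S\subseteq G$, with $\#S\ge2$, such that $g_1$ and $g_2$ lie in the span of $1$ and the functions $\varphi\circ\sigma$, $\sigma\in S$.

The discrete group $G$ is solvable, and hence amenable. Følner's theorem [6] therefore gives a finite nonempty $F\subseteq G$ with $\#(SF)<\frac32\#F$. Necessarily $\#F\ge2$.

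The $2\#F$ functions $g_i\circ\gamma$, indexed by $i\in\{1,2\}$ and $\gamma\in F$, lie in a space of dimension at most $\#(SF)+1<2\#F$. They are thus linearly dependent. Writing each $\gamma$ as $t\mapsto a(t+b)$ gives (6). ∎

Let the values $f_i(k)$, for $i\in\{1,2\}$ and $k\in\mathbb Z$, be independent uniform random signs. Extend $f_1,f_2$ to $\mathbb R$ by linear interpolation.

**Lemma 5.2.** *Almost surely the following holds. For all distinct nonzero reals $a_1,\ldots,a_r$, all $L\in\mathbb N$, and all signs $\sigma_{i,\nu,k}$, there is a $T\in\mathbb R$ with*
$$f_i(\lfloor a_\nu T\rfloor+k)=\sigma_{i,\nu,k}\qquad(i\in\{1,2\},\ 1\le\nu\le r,\ |k|\le L).\tag{7}$$

*Proof.* By countability, we may fix $r$, $L$, the signs, and $D\in\mathbb N$, and consider only slopes with $1/D\le|a_\nu|\le D$ and mutual distances at least $1/D$. Put
$$T_m:=N^2+(2L+2)Dm\qquad(m=1,\ldots,N).$$
For $N$ large, independently of the slopes, the numbers $a_\nu T_m$ have mutual distances at least $2L+2$. For fixed slopes, the $N$ events (7) with $T=T_m$ are then independent, each of probability $p:=2^{-2r(2L+1)}$.

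These events depend on the slopes only through the array $(\lfloor a_\nu T_m\rfloor)_{\nu,m}$. As $a$ runs through $[-D,D]$, the vector $(\lfloor aT_m\rfloor)_m$ changes $O(N^3)$ times, so there are $O(N^{3r})$ arrays. The probability that some admissible slopes fail at every $T_m$ is therefore $O(N^{3r}(1-p)^N)$, which tends to zero. ∎

*Proof of Theorem 2.3.* Fix $f_1,f_2$ as in Lemma 5.2. Suppose that $\|f_i-g_i\|_\infty\le\epsilon<1$ for $i=1,2$, so that $|g_i|\le2$. Take the relation (6). For $\xi>0$, put
$$h_{i,\nu}(s):=\sum_{b\in B}c_{i,\nu,b}\cos(\xi(s-b)).$$
This is a sinusoid of amplitude $\alpha_{i,\nu}=|\sum_bc_{i,\nu,b}e^{\mathrm i\xi b}|$. At least one of these exponential sums is a nonzero entire function of $\xi$. We can therefore fix $\xi>0$ with
$$\sum_{i,\nu}\alpha_{i,\nu}>0,\qquad\frac{4\xi}{|a_\nu|}\le\frac{1-\epsilon}\pi\quad\text{for all }\nu.$$

Put $t=T+s$ in (6), multiply by $\cos(\xi s)$, and integrate over $s\in[0,W]$. Substitute $s\mapsto s-b$ in each term. Restoring the interval of integration to $[0,W]$ changes that integral by at most $4|b|$. Hence
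$$\Big|\sum_{i,\nu}\int_0^Wg_i(a_\nu(T+s))\,h_{i,\nu}(s)\,ds\Big|\le C,\tag{8}$$
with $C$ independent of $T$ and $W$.

Let $W$ be a positive multiple of $2\pi/\xi$, and let $L\ge W\max_\nu|a_\nu|+2$. Choose $T$ satisfying (7), where $\sigma_{i,\nu,k}$ is the sign of $h_{i,\nu}(k/a_\nu)$, taken to be $1$ at a zero.

For $s\in[0,W]$, the value $f_i(a_\nu(T+s))$ is a convex combination of signs $\sigma_{i,\nu,k}$ with $|k-a_\nu s|\le2$. Since $h_{i,\nu}$ is $\xi\alpha_{i,\nu}$-Lipschitz, each of these signs satisfies
$$\sigma_{i,\nu,k}\,h_{i,\nu}(s)\ge|h_{i,\nu}(s)|-4\xi\alpha_{i,\nu}/|a_\nu|.$$
Consequently,
$$g_i(a_\nu(T+s))\,h_{i,\nu}(s)\ge(1-\epsilon)\big(|h_{i,\nu}(s)|-\alpha_{i,\nu}/\pi\big).$$
The mean of $|h_{i,\nu}|$ over $[0,W]$ is $2\alpha_{i,\nu}/\pi$. Thus (8) gives $C\ge W(1-\epsilon)\pi^{-1}\sum\alpha_{i,\nu}$, which is false for large $W$. ∎

## 6. Activation functions that are not universal at any depth

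We use the box-norm inequality, which follows from $m$ applications of Cauchy–Schwarz; see [1] and [7, Appendix B]. Let $t,t^0,t^1$ be independent and uniform in $[0,\delta]^m$. Let $h$ and $b_1,\ldots,b_m$ be bounded measurable functions, where $|b_j|\le1$ and $b_j$ does not depend on the $j$-th coordinate. Then
$$\Big|\mathbb E\,h(t)\prod_{j=1}^mb_j(t)\Big|^{2^m}\le\mathbb E\prod_{\omega\in\{0,1\}^m}\mathcal C^{|\omega|}h(t^\omega),\tag{9}$$
where $t^\omega=(t_1^{\omega_1},\ldots,t_m^{\omega_m})$ and $\mathcal C$ is complex conjugation.

*Proof of Theorem 2.4(1).* Write a network as
$$g(x)=F\big(\varphi(a_1\cdot x+c_1),\ldots,\varphi(a_m\cdot x+c_m)\big),$$
with $F$ continuous and $m\ge1$. Choose unit vectors $u_j\perp a_j$. By induction on $m$,
$$\partial_{u_1}\cdots\partial_{u_m}\|x\|=\|x\|^{1-2m}\Big(\kappa_m\prod_{j=1}^m(u_j\cdot x)+\|x\|^2Q(x)\Big),$$
where $Q$ is a polynomial and $\kappa_m=\prod_{j=0}^{m-1}(1-2j)\ne0$. For $n\ge2$, the polynomial $\|x\|^2$ is irreducible over $\mathbb R$, so it does not divide a product of nonzero real linear forms. The derivative is therefore nonzero at some $x_0\ne0$.

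Put $X(t):=x_0+\sum_jt_ju_j$, and choose $\delta>0$ such that $X\neq0$ on $[0,\delta]^m$. The real-analytic function
$$\Phi(t^0,t^1):=\sum_{\omega\in\{0,1\}^m}(-1)^{|\omega|}\|X(t^\omega)\|$$
is nonconstant, because its mixed derivative in $t^1_1,\ldots,t^1_m$ is nonzero at $t^1=0$. Its gradient is then nonzero almost everywhere, so its distribution has a density. By the Riemann–Lebesgue lemma, $\mathbb Ee^{\mathrm ikR\Phi}\to0$ as $R\to\infty$, for every integer $k\ne0$.

The number $a_j\cdot X(t)$ does not depend on $t_j$. Applying (9) with $h=e^{\mathrm ikR\|X\|}$ gives
$$\mathbb E\big[e^{\mathrm ikR\|X\|}g(RX)\big]\to0\qquad(R\to\infty,\ k\in\mathbb Z\setminus\{0\})\tag{10}$$
whenever $F$ is a monomial. Since $\varphi$ is bounded, the Weierstrass theorem extends (10) to every continuous $F$. The case $F=1$ shows that $R\|X\|$ becomes equidistributed modulo $2\pi$.

For odd $r$, the function $\cos^r$ is a trigonometric polynomial without constant term. Multiply $\cos\|RX\|-g(RX)$ by $\cos^r\|RX\|$, take expectations, and let $R\to\infty$. We obtain
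$$\int_0^{2\pi}\cos^{r+1}s\,ds\le\sup_x\big|\cos\|x\|-g(x)\big|\int_0^{2\pi}|\cos s|^r\,ds.$$
The ratio of the two integrals tends to $1$ as $r\to\infty$. Hence the distance is at least $1$, and the zero network attains it. ∎

*Proof of Theorem 2.4(2).* We show that the random function $f_1$ of Section 5 almost surely works. Fix an architecture with $P$ parameters, a bound $D\in\mathbb N$ on their absolute values, and a rational $\epsilon\in(0,1)$. There are countably many such choices.

By induction over the layers, there is a $c$ such that, for $N\ge2$, the outputs at $1,\ldots,N$ are $N^c$-Lipschitz functions of the parameters. Cover $[-D,D]^P$ by $O(N^{cP})$ sets on each of which these outputs vary by less than $1-\epsilon$. The networks from one set can approximate at most one sign sequence on $\{1,\ldots,N\}$ within $\epsilon$.

The probability that some such network approximates $f_1$ within $\epsilon$ is thus $O(N^{cP}2^{-N})$ for every $N$, and so it is zero. ∎

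## 7. An elementary activation function

We finish by proving Theorem 2.5. The proof interpolates the target on a lattice, and then rounds the input to that lattice with a precision that improves rapidly with $\|x\|$.

*Proof of Theorem 2.5.* We have $\varphi''(t)=2+\cosh t-\cos t-2t(1+t^2)^{-2}>0$. The odd part of $\varphi$ is $\arctan$. The translates of its even part span the seven-dimensional space with basis $1,t,t^2,e^t,e^{-t},\cos t,\sin t$. Thus one hidden layer, with a bounded number of nodes per operation, computes exactly the identity, products of two numbers, $\exp$, $\cos$, $\sin$ and $\arctan$.

Fix $f\in UC(\mathbb R^n)$ and $\epsilon>0$. For $q=0,\ldots,n$, put $e_q:=\frac q{n+1}(1,\ldots,1)$.

*Interpolation.* By the Borel–Cantelli lemma, there are $\alpha\in[0,1]^n$ and $c>0$ with
$$\operatorname{dist}(2\alpha\cdot h,\mathbb Z)\ge c\|h\|^{-n-1}\qquad(h\in\mathbb Z^n\setminus\{0\}).$$
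The function $s(z):=\|z-\alpha\|^2$ is then injective on $\mathbb Z^n$. Order $\mathbb Z^n$ by increasing $s$, and let $k'$ denote the successor of $k$. Either $s(k')-s(k)\ge1$, or $\|k'-k\|=O(1+\|k\|)$. In both cases $s(k')-s(k)$ is at least a constant times $(1+\|k\|)^{-n-1}$. Hence, for some $c'>0$,
$$e^{s(k')}-e^{s(k)}\ge c'(1+\|k\|).$$

Put $A(z):=M+\|z\|^2$ and $E(z):=\exp(Me^{s(z)})$. For $M$ sufficiently large, $f$ varies by at most $\epsilon$ over distances up to $\sqrt n/M$, and for all $k,q$,
$$\Big|f\Big(\frac{k-e_q}M\Big)\Big|\le A(k),\qquad E(k')\ge2E(k),\qquad4\pi A(k)\frac{E(k)}{E(k')}\le\epsilon.$$
We claim that there are numbers $\theta_q$ for which $P_q(z):=A(z)\cos(\theta_qE(z))$ satisfies
$$\Big|P_q(k)-f\Big(\frac{k-e_q}M\Big)\Big|\le\epsilon\qquad(k\in\mathbb Z^n).\tag{11}$$
Indeed, the left half of any closed interval of length $4\pi/E(k)$ contains a value $\theta$ that makes the error at $k$ zero. On the subinterval $[\theta,\theta+4\pi/E(k')]$, that error is at most $\epsilon$. Continuing with $k'$ gives nested intervals, and we take $\theta_q$ in their intersection.

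*Rounding.* For $K\ge1$, define
$$\rho(u):=K\big(\tfrac\pi2-\arctan(Ku)\big),\qquad\gamma(t):=1+\cos2\pi t,$$
$$r(t):=t-\tfrac1\pi\arctan\big(\rho(\gamma(t))\sin2\pi t\big).$$
The function $\rho$ is positive and decreasing, with $0\le u^{-1}-\rho(u)\le K^{-2}u^{-3}$ for $u>0$. We always have $|r(t)-t|\le\frac12$. Since $\tan\pi t=\sin(2\pi t)/\gamma(t)$, there are two cases.

- If $\gamma(t)\ge K^{-1/3}$, then $r(t)$ is within $1/K$ of the integer nearest to $t$.
- If $\gamma(t)<K^{-1/3}$, then $\rho(\gamma(t))\ge K^{1/3}-1$.

*The network.* Let $K:=\exp\exp(B(1+\|x\|^2))$ and $z_q:=Mx+e_q$. Applying $r$ coordinatewise, put
$$w_q:=\exp\Big(-\sum_{i=1}^n\rho(\gamma(z_{q,i}))\Big),\qquad w:=\sum_{q=0}^nw_q,\qquad g(x):=\rho(w)\sum_{q=0}^nw_qP_q(r(z_q)).$$
For each $i$, at most one $q$ has $\operatorname{dist}(z_{q,i},\mathbb Z+\frac12)<1/(2n+2)$. Some $q$ therefore has no such coordinate, which gives $w\ge w_*$ for a constant $w_*>0$ depending only on $n$.

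Both $|P_q(r(z_q))|$ and $|f(x)|$ are $O(1+\|x\|^2)$, with constants independent of $B$. As $B\to\infty$, the following hold uniformly in $x$.

- Replacing $\rho(w)$ by $1/w$ changes $g$ by $O(K^{-2}(1+\|x\|^2))=o(1)$.
- If $\gamma(z_{q,i})<K^{-1/3}$ for some $i$, then $w_q\le e^{1-K^{1/3}}$. Hence $w_q|P_q(r(z_q))-f(x)|=o(1)$.
- For any other $q$, the point $r(z_q)$ is within $\sqrt n/K$ of the lattice point $k$ nearest to $z_q$. Within distance $\sqrt n$ of $z_q$, we have $\|\nabla P_q\|\le\exp\exp(B_0(1+\|x\|^2))$, with $B_0$ independent of $B$. Thus $P_q(r(z_q))-P_q(k)=o(1)$, and $|P_q(k)-f(x)|\le2\epsilon$ by (11).

It follows that $\|g-f\|_\infty\le3\epsilon$ for large $B$.

The number $K$ is available after 3 hidden layers, the $\rho(\gamma(z_{q,i}))$ after 6, and the $r(z_q)$ after 8. Both $\cos(\theta_qE(r(z_q)))$ and $\rho(w)w_qA(r(z_q))$ are available after 12. Their products use layer 13. Each layer performs $O(n^2)$ operations. ∎

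## 8. Open questions

Theorem 2.1 attains the optimal depth with an irregular activation function, while Theorem 2.5 has an analytic one and more layers. Can an analytic, or a monotone, activation function give $UC(\mathbb R^n)$ with two hidden layers of fixed width? On compact sets both properties can be had at once [16].

The first hidden layer needs at least $n$ nodes, since otherwise the network is constant in some direction. We do not know whether $O(n)$ nodes in two hidden layers suffice.

Theorem 2.4 gives two necessary conditions on a universal activation function, and it would be good to have a necessary and sufficient one for elementary functions. A concrete test case is whether $\arctan t$ can be removed from Theorem 2.5. The term $\cosh t$ cannot, by Theorem 2.4(2).
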